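# Consensus on the Optimum in Risk-Aware Distributed Reinforcement Learning with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents that observe private costs may need to control the conditional value-at-risk (CVaR) of their average discounted cost. For deterministic costs, Al Maruf et al. proved that the value functions of CVaR QD-Learning reach consensus, but their common value need not be correct. We give an algorithm whose value functions agree exactly and converge almost surely to the optimal CVaR value function, at an explicit rate and for all risk levels at once. Costs may be random and arbitrarily correlated across agents. We also study the communication that this task requires. With $S$ states, $A$ actions, discount factor $\gamma$ and risk level $y\le 1/2$, a small error $\varepsilon$ is achieved with $\tilde O(\kappa SA/((1-\gamma)y\varepsilon^2))$ bits, where $\kappa$ is an explicit parameter of the graph. Lower bounds for arbitrary interactive protocols show that this is optimal up to logarithms on every connected graph when either $\gamma$ or $y$ is fixed. It is optimal in all parameters jointly on large graphs of polylogarithmic diameter.

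## I. Introduction

The cost of operating a networked system is often spread over many sites, each of which sees only its own share. A controller that minimizes the expected total may still incur large losses on rare occasions. The conditional value-at-risk (CVaR) [2] measures these losses by averaging the worst $y$-fraction of outcomes.

For a single agent, the CVaR of the total cost can be optimized by adding the accumulated cost to the state [3]. This approach has led to regret bounds [4], sample complexity bounds [5], and a convergent Q-learning method on a discretized state space [6]. An alternative adds the risk level to the state [7], but it can fail to give the optimal value [8]. In all of these works one learner sees the entire cost.

For networks, QD-learning [9] converges to the optimal risk-neutral value. Finite-time bounds [10] and communication-efficient risk-neutral methods [11], [12] are also known. Distributed CVaR optimization has been studied for static convex problems in which each agent evaluates the CVaR of its own loss [13]. The closest work is that of Al Maruf, Niu, Ramasubramanian, Clark and Poovendran [1], who posed the problem considered here. They proved asymptotic consensus for deterministic costs. Their consensus theorem does not identify a limit, and Section II-B shows that their iterates can stay away from the optimum.

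Random costs add a difficulty that expectations do not have. The CVaR of an average depends on the joint law of the local costs, which no agent observes. Exchanging local value functions, or even exact local cost distributions, is therefore insufficient.

Write $H=1/(1-\gamma)$. The contributions of this paper are as follows.

- We strengthen consensus to almost sure convergence to the optimal value function, for random and correlated costs. After $m$ visits to each state-action pair the error is $\tilde O(\sqrt{SH^3/(ym)})$, simultaneously for all $y$ (Theorems 1 and 2).
- We show that $N$ agents can reach error $\varepsilon$ with $\tilde O\big(SA[N+\kappa H(1-y)/(y\varepsilon^2)]\big)$ bits in total (Theorem 3).
- We prove that every protocol on every connected graph needs $\Omega\big(\kappa SA(H+1/y)/\varepsilon^2\big)$ bits when $y\le1/2$ and $\varepsilon$ is small, however many samples it uses. A second lower bound contains the product $H/y$ (Theorem 3).

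Section II formulates the problem. Section III bounds the sensitivity of CVaR to model errors, and Section IV constructs a distributed estimator of the costs. Section V presents the algorithm and its convergence. Section VI treats communication complexity, and Section VII concludes.

## II. Setup and Problem Formulation

Throughout, $C$ and $c_0$ denote large and small positive absolute constants that may change between occurrences. The notation $\tilde O$ hides polylogarithmic factors in the parameters. Information is measured in nats. The squared Hellinger distance is $h^2(R,R')=1-\sum\sqrt{RR'}$. The function $h$ is a metric, and $2h^2\le \mathrm{KL}$.

### A. Setup

There are $N\ge2$ agents on a connected undirected graph $\mathcal G$ with distance $d$ and diameter $D$. The system has $S$ states and $A$ actions. When the pair $z=(s,a)$ is played, a cost vector is drawn from a law $\mu_z$ on $[0,1]^N$. Independently, the next state is drawn from $P(\cdot|z)$. Both laws are unknown. Point masses $\mu_z$ give the model of [1], after rescaling.

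Agent $n$ observes the states, the actions and the $n$th cost. Let $\bar c_t$ be the average of the $N$ costs at time $t$, and let $\nu_z$ be the law of this average under $\mu_z$. As in [1], the controller does not observe costs, so a policy $\pi$ maps state-action histories to actions. For $y\in(0,1]$, define
$$Q^\pi(z,y)=\mathrm{CVaR}_y\Big(\sum_{t\ge0}\gamma^t\bar c_t\ \Big|\ z_0=z,\pi\Big),\qquad Q^*(z,y)=\inf_\pi Q^\pi(z,y).$$

Data are generated by any rule that ignores the costs and visits every pair infinitely often, almost surely. It may use one trajectory, episodes or a simulator. The first $m$ visits to a pair then provide $m$ independent samples.

### B. CVaR QD-Learning

After observing a successor $s'$, the update of [1] combines a consensus term with a step toward the target
$$c_n(z)+\gamma\min_{a'}\max_{\xi}\ \xi(s')\,Q_n(s',a',y\xi(s')).$$
Here $0\le\xi\le1/y$ and $\xi$ has mean one under $P(\cdot|z)$. Theorem 2 of [1] states that the differences between the agents' tables tend to zero almost surely.

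For this update, consensus cannot be strengthened to correctness. Take two states, one action, uniform transitions, $\gamma>0$ and all costs equal to one. Then $Q^*\equiv H$. Initialize every table at $H$, so that the consensus term always vanishes. The entries with $y=1$ remain equal to $H$. At $y=1/2$ the choice $\xi(s')=2$ is admissible, so every target is at least $1+2\gamma H=(1+\gamma)H$. These entries stay bounded away from $H$ after their first update. We therefore use a different algorithm, and we do not use the Bellman operator of [1].

### C. Conditional Value-at-Risk

For a square-integrable variable $X$ with law $\nu$ and quantile function $F_\nu^{-1}$, put
$$T_\nu(u)=\int_{1-u}^1F_\nu^{-1}(v)\,dv,\qquad L_\nu(x)=\mathbb E(X-x)_+,\qquad \mathrm{CVaR}_y(X)=T_\nu(y)/y.$$
We use the standard representations (see [2], [14])
$$T_\nu(u)=\min_x\{ux+L_\nu(x)\},\qquad L_\nu(x)=\max_{0\le u\le1}\{T_\nu(u)-ux\}\quad\text{for bounded }X,\tag{1}$$
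$$\mathrm{CVaR}_y(X)=\max\{\mathbb E\,\xi X:\ 0\le\xi\le1/y,\ \mathbb E\xi=1\},\tag{2}$$
$$T_\nu(u)=\int_0^\infty\min\{u,\Pr(X>x)\}\,dx\quad\text{for }X\ge0.\tag{3}$$
By (2), CVaR is monotone and subadditive. Since $\mathbb E\xi^2\le1/y$, Cauchy–Schwarz gives
$$\mathrm{CVaR}_y(X)\le\mathbb EX+\sqrt{\tfrac{1-y}{y}\mathrm{Var}X},\qquad|\mathrm{CVaR}_y(X)-\mathrm{CVaR}_y(X')|\le\frac{\|X-X'\|_2}{\sqrt y}.\tag{4}$$
If $\nu^-$ denotes the law of $1-X$, then
$$T_\nu(u)=\mathrm{mean}(\nu)-(1-u)+T_{\nu^-}(1-u).\tag{5}$$

### D. Problem Formulation

A *protocol* for $\mathcal G$ uses the first $m$ samples of each pair and runs for a fixed number of synchronous rounds. Both numbers may be arbitrarily large. It may use public and private randomness. In each round, agents may send any packets to their neighbors. A packet is a self-delimiting bit string that includes its round, sender and receiver. It is charged at full length, so timing carries no free information.

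Let $\mathsf B(y,\varepsilon)$ be the infimum of the worst-case expected total number of bits over protocols with the following guarantee. For every $(P,\mu)$, with probability at least $2/3$, all agents output $Q^*(\cdot,y)$ with sup-norm error at most $\varepsilon$. Our goals are convergence to $Q^*$ and sharp bounds on $\mathsf B$.

The graph enters through the following quantities. For $1\le M\le N/2$, let
$$\kappa_M=\max\Big\{\ell\Big(\frac{Mg}{N}\Big)^2:\ \text{there are }2M\text{ sets of }g\text{ agents at pairwise distance}\ge\ell\ge1\Big\},\qquad\kappa=\kappa_1.$$
Then $1/16\le\kappa_M\le\kappa\le D/4$. The first inequality follows from $\ell=1$ and $g=\lfloor N/(2M)\rfloor$. The second follows by merging the sets into two.

## III. Sensitivity of CVaR Value Functions

Means are inexpensive to compute over a network. Our first result shows that, once the means are accurate, other errors in the cost laws are amplified by only $\sqrt H$. The proof uses the increasing convex order [14].

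**Lemma 1 (Costs).** *Let two models have the same transition kernel and cost laws $\nu_z,\nu'_z$ on $[0,1]$. Suppose that, for all $z$ and $u\in[0,1]$,*
$$|T_{\nu_z}(u)-T_{\nu'_z}(u)|\le\eta\sqrt u,\quad|T_{\nu_z^-}(u)-T_{(\nu'_z)^-}(u)|\le\eta\sqrt u,\quad|\mathrm{mean}(\nu_z)-\mathrm{mean}(\nu'_z)|\le\zeta.$$
*Then, for all $\pi,z,y$, their values $Q^\pi(z,y)$ differ by at most*
$$2\zeta H+\eta\sqrt{(2+\ln_+(1/\eta))\,H(1-y)/y}.$$

*Proof.* Let $\Phi(u)=\min\{u,\,1-u,\,\eta\sqrt u,\,\eta\sqrt{1-u}\}$. Every law on $[0,1]$ has $0\le T(u)\le u$. Using the first hypothesis for $u\le1/2$, and (5) with the other two for $u\ge1/2$, we get
$$T_{\nu'_z}(u)\le T_{\nu_z}(u)+\Phi(u)+2\zeta u.\tag{6}$$
The function $\Phi$ is concave and vanishes at $0$ and $1$. Hence $\psi(v)=\Phi'(1-v)$ is bounded, nondecreasing and has integral zero. Moreover,
$$\int_0^1\psi^2\le2\Big(\eta^2+\frac{\eta^2}{4}\ln_+\frac1{\eta^2}\Big)=\eta^2(2+\ln_+(1/\eta)).$$
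For uniform $v$, the right side of (6) is the function $T$ of the variable $F_{\nu_z}^{-1}(v)+\psi(v)+2\zeta$, because this expression is nondecreasing in $v$. By (1), the function $L$ of this variable dominates $L_{\nu'_z}$. Such domination is preserved under adding an independent variable and under mixing.

The state-action trajectory has the same law in both models. Given the trajectory, the costs are independent. Take independent uniform variables $v_t$, independent also of the trajectory, and put
$$Z=\sum_t\gamma^tF^{-1}_{\nu_{z_t}}(v_t),\qquad\Psi=\sum_t\gamma^t\psi(v_t).$$
Then $Z$ has the law of the total cost in the first model. Let $Z'$ be the total cost in the second. Replacing its terms one at a time, and using uniform convergence of the series, gives
$$\mathbb E(Z'-x)_+\le\mathbb E(Z+\Psi+2\zeta H-x)_+\quad\text{for all }x.$$
Thus $\mathrm{CVaR}_y(Z')\le\mathrm{CVaR}_y(Z)+\mathrm{CVaR}_y(\Psi)+2\zeta H$. Now apply (4) with $\mathbb E\Psi=0$ and $\mathrm{Var}\,\Psi\le H\int\psi^2$. Exchanging the models completes the proof. ∎

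**Lemma 2 (Transitions).** *Let two models have the same cost laws, and suppose $h(P(\cdot|z),P'(\cdot|z))\le\omega$ for all $z$. For all $\pi,z,y$ and integers $k\ge1$, their values differ by at most $\gamma^kH+2H\omega\sqrt{2k/y}$.*

*Proof.* Keeping only the first $k$ costs lowers each value by an amount in $[0,\gamma^kH]$. By induction, the laws of the first $k$ state-action pairs have Hellinger affinity at least $(1-\min\{\omega^2,1\})^k\ge1-k\omega^2$.

Let $p,p'$ be the probabilities that the truncated cost exceeds $x$ in the two models. Data processing gives $|\sqrt p-\sqrt{p'}|\le\omega\sqrt{2k}$. Hence
$$|\min\{p,y\}-\min\{p',y\}|\le2\sqrt y\,\omega\sqrt{2k}.$$
Integrate over $x\in[0,H]$ and use (3). ∎

## IV. Distributed Estimation of Cost Distributions

We now obtain the estimates required by Lemma 1. A root agent $o$ will poll the others along a shortest-path tree. Put
$$d_n=1+d(n,o),\qquad\bar\kappa=\Big(\frac1N\sum_n\sqrt{d_n}\Big)^2.$$
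We find a good root by region growing, in the manner of Leighton and Rao [15].

**Lemma 3 (Root).** *Some agent $o$ has $\bar\kappa\le C\kappa\ln^2(2N)$.*

*Proof.* Let $\ell=\lceil64\kappa\rceil$ and $R=\ell\log_2N$. Balls are taken in $\mathcal G$. While agents remain, choose one, say $v$. Take the least $j\ge0$ such that the ball of radius $(j+1)\ell$ about $v$ contains at most twice as many remaining agents as the ball of radius $j\ell$. Then $j\le\log_2N$. Call the remaining agents of the smaller ball a cluster, and remove the larger ball.

The clusters cover at least $N/2$ agents and are at pairwise distance greater than $\ell$. If all had size at most $N/4$, they could be split into two groups, each with at least $N/8$ agents. This would give $\kappa>\ell/64\ge\kappa$. Hence some ball of radius $R$ contains more than $N/4$ agents. Let $o$ be its center.

Let $f_k$ be the fraction of agents at distance at least $k$ from $o$. For $k\ge2R$, these agents are at distance at least $k/2$ from the ball. Therefore $\kappa\ge(k/2)(f_k/4)^2$, and
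$$\sqrt{\bar\kappa}\le1+\sum_{k=1}^Nf_k(\sqrt k-\sqrt{k-1})\le1+\sqrt{2R}+4\sqrt{2\kappa}\sum_{k=1}^N\frac1k.$$
Since $\kappa\ge1/16$, this is at most $C\sqrt\kappa\ln(2N)$. ∎

Fix this root and a number $\lambda\ge1$.

**Lemma 4 (Probe).** *Given a sampled cost vector with average $\bar c$ and an integer $j\ge1$, the root can compute $\tilde c$ with*
$$\Pr(|\tilde c-\bar c|>2^{-j-1})\le e^{-\lambda},$$
*using at most $C\bar\kappa4^j\lambda$ packets in expectation.*

*Proof.* Poll each agent $n$ independently with probability
$$p_n=\min\big\{1,\ 128\cdot4^j\sqrt{\bar\kappa}\,/(N\sqrt{d_n})\big\}.$$
A polled agent returns its cost rounded to the nearest multiple $c'_n$ of $2^{-j-1}$. The estimate $N^{-1}\sum_{n\text{ polled}}c'_n/p_n$ has bias at most $2^{-j-2}$. Its variance is at most $N^{-2}\sum_{p_n<1}1/p_n\le4^{-j}/128$. By Chebyshev's inequality, its error exceeds $2^{-j-1}$ with probability at most $1/8$.

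The expected number of packets is at most $2\sum_np_nd_n\le256\cdot4^j\bar\kappa$. Take the median of $\lceil4\lambda\rceil$ independent repetitions and apply Hoeffding's inequality. ∎

We call this procedure a *level-$j$ probe*. Accurate probes are expensive, so we combine levels. Multilevel estimation of nested risk measures, and its combination with sub-sampling of a large sum, are developed by Giles and Haji-Ali [16], [17]. Our version uses increasing lower estimates. This gives an error proportional to $\sqrt u$ without any assumption on the cost law.

Fix a pair $z$, write $\nu=\nu_z$, and let $\bar c_i$ be the average cost in its $i$th sample. Let $K=4^J$ with $1\le J\le\lambda$, and let $K_j=K4^{-j}$. For $1\le j\le J$ and $i\le K_j$, let $\tilde c_{i,j}$ be an independent level-$j$ probe of sample $i$. Define
$$c_i^{(0)}=0,\qquad c_i^{(j)}=\max\{c_i^{(j-1)},\ \tilde c_{i,j}-2^{-j-1}\},$$
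$$\hat L_j(x)=\sum_{l=1}^j\frac1{K_l}\sum_{i\le K_l}\big[(c_i^{(l)}-x)_+-(c_i^{(l-1)}-x)_+\big].$$
For $u\in[1/K,1]$, put $j(u)=\lfloor\log_4(Ku)\rfloor$ and
$$\hat T(u)=\min_{x\in\{0,1/K,\dots,1\}}\{ux+\hat L_{j(u)}(x)\}.$$
Define $\hat T^-$ in the same way from the numbers $1-\tilde c_{i,j}$.

**Lemma 5 (Tail estimates).** *With probability at least $1-5K^2e^{-\lambda}$, for all $u\in[1/K,1]$,*
$$\max\big\{|\hat T(u)-T_\nu(u)|,\ |\hat T^-(u)-T_{\nu^-}(u)|\big\}\le22\lambda^{3/2}\sqrt{u/K}.$$

*Proof.* For the analysis, imagine that every sample is probed at every level, and replace each failed probe by $\bar c_i$. Fewer than $K$ probes are actually used, so this changes the estimators with probability at most $Ke^{-\lambda}$. The sequences $(c_i^{(j)})_j$ are now i.i.d. over $i$ and nondecreasing in $j$. They satisfy
$$\bar c_i-2^{-j}\le c_i^{(j)}\le\bar c_i.\tag{7}$$
The increment $Y_l(x)=(c^{(l)}-x)_+-(c^{(l-1)}-x)_+$ therefore lies in $[0,b_l]$, where $b_l=2^{1-l}$. By Bernstein's inequality, except with probability $2e^{-\lambda}$, its sample mean has error at most
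$$\sqrt{2\lambda b_l\,\mathbb EY_l(x)/K_l}+\lambda b_l/K_l.\tag{8}$$
Assume this for every level, every grid point and both estimators. The total failure probability is at most $(K+4J(K+1))e^{-\lambda}\le5K^2e^{-\lambda}$.

Fix $u$, and write $j=j(u)$ and $w=\sqrt{u/K}$. Then $1/K\le2^j/K\le w$ and $u2^{-j}\le2w$. Let $L_j,T_j$ be the functions $L,T$ of $c^{(j)}$, and set
$$e(x)=ux+L_j(x)-T_j(u)\ge0.$$
For $l\le j$, monotonicity gives $Y_l(x)\le\min\{b_l,(c^{(j)}-x)_+\}$. Since $e(x+b_l)\ge0$,
$$\mathbb EY_l(x)\le L_j(x)-L_j(x+b_l)\le ub_l+e(x).$$
Insert this in (8), using $b_l^2/K_l=4/K$ and $b_l/K_l=2^{l+1}/K$. Summing over $l\le j$ gives, at every grid point,
$$|\hat L_j(x)-L_j(x)|\le3J\sqrt\lambda\,w+7\sqrt{\lambda e(x)w}+4\lambda w\le e(x)+20\lambda^{3/2}w.$$
The last step uses $7\sqrt{ab}\le a+13b$ and $1\le J\le\lambda$.

It follows that $\hat T(u)\ge T_j(u)-20\lambda^{3/2}w$. The function $e$ is 1-Lipschitz and has a zero in $[0,1]$, so some grid point has $e(x)\le w$. Hence $\hat T(u)\le T_j(u)+2w+20\lambda^{3/2}w$. Finally, (7) gives $0\le T_\nu(u)-T_j(u)\le2w$. This proves the bound for $\hat T$, and the same argument applies to $\hat T^-$. ∎

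## V. The Multilevel CVaR Learning Algorithm

The algorithm turns these estimates into a model that all agents share. Let $\mathcal D$ be the finite set of laws on $\{0,2^{-J},2\cdot2^{-J},\dots,1\}$ whose masses are multiples of $1/m$.

**Algorithm 1.** The inputs are $m$, $K=4^J$ with $4\le K\le m$, and $\delta\in(0,1)$. Set
$$\lambda=\ln(8SAm^2/\delta),\qquad\eta=24\lambda^{3/2}/\sqrt K,\qquad\zeta=2\sqrt{\lambda/m}.$$
Perform the following steps for all pairs $z$ in parallel.

1. Each agent forms the empirical law $\hat P(\cdot|z)$ of the first $m$ successors of $z$.
2. Each agent rounds the mean of its own $m$ costs to the nearest multiple of $1/m$. These numbers are summed along the tree, and the root computes their average $\hat c$.
3. The root computes $\hat T$ and $\hat T^-$ as in Section IV.
4. The root chooses $\hat\nu_z\in\mathcal D$ with $|\mathrm{mean}(\hat\nu_z)-\hat c|\le\zeta$ such that, for $u\in[1/K,1]$,
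$$|T_{\hat\nu_z}(u)-\hat T(u)|\le\eta\sqrt u,\qquad|T_{\hat\nu_z^-}(u)-\hat T^-(u)|\le\eta\sqrt u.$$
If there is no such law, it chooses any member of $\mathcal D$.
5. The root sends $\hat\nu_z$ down the tree.

Every agent outputs the value functions $\hat Q^\pi$ and $\hat Q^*$ of the model $(\hat P,\hat\nu)$.

**Theorem 1 (Finite-sample guarantee).** *Algorithm 1 takes at most $3D$ rounds and $\tilde O(SA(\kappa K+N\sqrt K))$ bits in expectation. All agents have the same output. With probability at least $1-\delta$, simultaneously for all $\pi$, $z$ and $y\in(0,1]$,*
$$|\hat Q^\pi(z,y)-Q^\pi(z,y)|\le C\lambda^2\left(\sqrt{\frac{(1-y)H}{yK}}+\sqrt{\frac{SH^3}{ym}}\right).\tag{9}$$
*The same bound holds for $|\hat Q^*-Q^*|$. The suboptimality of any policy exceeds its suboptimality in the learned model by at most twice this bound.*

*Proof.* The polls do not depend on the replies. Polling, replying and broadcasting therefore take at most $D$ rounds each. For one pair, Step 3 uses $\sum_jK_j\cdot C\bar\kappa4^j\lambda=C\bar\kappa KJ\lambda$ packets in expectation. Steps 2 and 5 use $O(N\sqrt K)$ packets. Every packet has $O(\log(NSAm\lambda))$ bits. Lemma 3 now gives the communication bound.

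For each pair, Hoeffding's inequality and the method of types [18, Thm. 11.2.1] give
$$|\hat c-\mathrm{mean}(\nu_z)|\le\sqrt{\lambda/(2m)}+1/m,\qquad\mathrm{KL}(\hat P(\cdot|z)\,\|\,P(\cdot|z))\le2S\lambda/m,$$
except with probability $2e^{-\lambda}+(m+1)^Se^{-2S\lambda}\le3e^{-\lambda}$. By the choice of $\lambda$, these bounds and Lemma 5 hold for all pairs with probability at least $1-\delta$. We work on this event.

First, Step 4 is feasible. Round a variable of law $\nu_z$ randomly to an adjacent grid point, preserving its mean. Then round its distribution function down to multiples of $1/m$. The resulting law lies in $\mathcal D$, and its mean has changed by at most $1/m$. By (3), both tail functions have changed by at most $u2^{-J}+1/m$, which is at most $2\sqrt{u/K}$ for $u\ge1/K$. Hence this law meets the constraints.

It follows that $\hat\nu_z$ and $\nu_z$ satisfy the hypotheses of Lemma 1 with parameters $2\eta$ and $2\zeta$. For $u<1/K$ this is automatic, since $0\le T(u)\le u\le\sqrt{u/K}$. Use Lemma 1 to change the costs. Then use Lemma 2, with $\omega^2=S\lambda/m$ and $k=\lceil H\ln m\rceil$, to change the kernel. The sum of the two errors is bounded by (9). The remaining statements follow because (9) is uniform in $\pi$. ∎

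To learn continually, let $m_k$ be the smallest number of visits to a pair by time $k$, and allow one round per time step. When $m_k$ first reaches $4^J$, $J\ge1$, run Algorithm 1 with $K=m=4^J$ and $\delta=4^{-J}$. All agents adopt its output $3D$ steps later. Let $Q_{n,k}$ be the optimal value function held by agent $n$ at time $k$, initially zero. The next result strengthens Theorem 2 of [1].

**Theorem 2 (Consensus on the optimum).** *We have $Q_{1,k}=\dots=Q_{N,k}$ for every $k$. Almost surely, for all sufficiently large $k$,*
$$\max_{n,z}\ \sup_{0<y\le1}\ \sqrt y\,\big|Q_{n,k}(z,y)-Q^*(z,y)\big|\le C\ln^2(SAm_k)\sqrt{\frac{SH^3}{m_k}}.$$
*In particular, almost surely $Q_{n,k}(z,y)\to Q^*(z,y)$ for all $n,z,y$.*

*Proof.* Agreement holds by construction. The failure probabilities are summable, so by the Borel–Cantelli lemma, (9) fails in only finitely many runs. The run in use at time $k$ satisfies $m_k\ge4^J>(m_k-3D)/4$. Since $m_k\to\infty$, the claim follows. ∎

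## VI. Communication Complexity

We now show that the first term of (9) reflects a limit on all protocols. The argument combines the correlation bound of Hadar, Liu, Polyanskiy and Shayevitz [19] with the information method for set disjointness [21]. Gap problems have been composed with disjointness before [22], and summing bounds over network cuts is also an established technique [23].

**Proposition 1** ([19, Eqs. (10) and (19)], building on [20]). *Let $(\sigma_t,\tau_t)$ be finitely many independent pairs of fair bits with correlation $\rho$. Let $W$ be the transcript of a private-coin interactive protocol between holders of $\sigma$ and $\tau$. Write $R_\rho$ for the law of $(\sigma,W)$. Then*
$$\mathrm{KL}(R_\rho\|R_0)\le\rho^2I(\sigma,\tau;W),\qquad I(\sigma;\tau)-I(\sigma;\tau|W)\le\rho^2I(\sigma,\tau;W),$$
*where mutual information is computed under correlation $\rho$.*

By the chain rule, the left side of the second inequality equals $I(\sigma,\tau;W)-I(\sigma;W|\tau)-I(\tau;W|\sigma)$. Thus, for $|\rho|\le1/2$,
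$$\mathrm{KL}(R_\rho\|R_0)\le\tfrac43\rho^2\big[I(\sigma;W|\tau)+I(\tau;W|\sigma)\big].\tag{10}$$

The next inequality is due to Jayram [24] and was applied to distributed estimation in [25]. We include its proof.

**Lemma 6.** *For $E\subseteq[M]$, suppose that $R_E(w)=\prod_{i\in E}f_i(w)\prod_{i\notin E}g_i(w)$ is a probability mass function, where $f_i,g_i\ge0$. Then*
$$h^2(R_\emptyset,R_{[M]})\le\tfrac72\sum_ih^2(R_\emptyset,R_{\{i\}}).$$

*Proof.* Put $a(E)=h^2(R_\emptyset,R_E)$. For disjoint $E,F$ we have $R_ER_F=R_\emptyset R_{E\cup F}$, so $h^2(R_E,R_F)=a(E\cup F)$.

Partition $[M]$ into $n=2^k$ possibly empty blocks $E_i$. Apply $\sum_{i<j}\|v_i-v_j\|^2\le n\sum_i\|v_i\|^2$ to $v_i=\sqrt{R_{E_i}}-\sqrt{R_\emptyset}$. Averaging over perfect matchings shows that the blocks can be merged in pairs while multiplying $\sum_ia(E_i)$ by at most $n/(n-1)$. Start from singletons and empty blocks, and repeat. The total factor is at most $\prod_{k\ge1}(1-2^{-k})^{-1}<7/2$. ∎

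### A. Hard Instances

Fix sets $U_1,\dots,U_M,V_1,\dots,V_M$ of size $g$ at pairwise distance at least $\ell$, attaining $\kappa_M$. Put $q=Mg/N$, so that $\kappa_M=\ell q^2$ and $q\ge\sqrt{\kappa_M/D}$. All agents in the $i$th set have the same cost $x_i\in\{0,1\}$. The other agents have cost zero. The average cost is then $qX$, where $X=M^{-1}\sum_{i=1}^{2M}x_i$.

Fix $p\in(0,1/2]$. The law $\mu^r$ has three types of samples.

- *Type U*, with probability $(1-p)/2$. The sets $U_i$ receive independent fair bits, and the sets $V_i$ receive zero.
- *Type V*, with probability $(1-p)/2$. The roles are reversed.
- *Rare*, with probability $p$. Every $U_i$ receives $\sigma$ and every $V_i$ receives $\tau$, where $\sigma,\tau$ are fair bits with correlation $r$.

Let $S\ge2$. One state is absorbing and has zero cost. The other states, and their $(S-1)A$ pairs, are called active. We use one of two known kernels. In the *exit* kernel, every active state leads to the absorbing state. In the *loop* kernel, every state leads to itself. Let $\varphi(r)$ be the value $Q^*(z,y)$ at an active pair when all active pairs have law $\mu^r$.

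**Lemma 7.** *If $\varphi(1/2)-\varphi(-1/2)\ge\Delta>0$ and $\varepsilon\le c_0\Delta$, then*
$$\mathsf B(y,\varepsilon)\ge c_0\,\frac{\ell\,SA\,\Delta^2}{p\,\varepsilon^2}.$$

*Proof. Step 1: testing problems.* Divide $[-1/2,1/2]$ into $n=\lfloor\Delta/(3\varepsilon)\rfloor$ equal intervals, and put $\rho=2/n\le1/2$. On some interval $[r,r+\rho/2]$, the function $\varphi$ increases by at least $3\varepsilon$.

In the *base instance*, all active pairs have law $\mu^{r+\rho/2}$. In *instance $z$*, the law at the active pair $z$ is changed to $\mu^r$. Repeating the action of $z$ shows that $Q^*(z,y)\le\varphi(r)$ in instance $z$. Hence the output of a fixed agent in $U_1$ distinguishes instance $z$ from the base instance, with both error probabilities at most $1/3$. The divergence between its output laws is therefore at least $(\ln2)/3$.

Generate each rare sample in one of two equally likely ways. An *exposed* sample has correlation $2r$. A *hidden* sample has correlation $\rho$, except that it has correlation zero at pair $z$ in instance $z$. This produces the required laws. All expectations and information quantities below refer to the base instance.

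*Step 2: cuts.* Fix an integer $0\le j<\ell/2$. The $j$-neighborhoods of the $2M$ sets are disjoint. Treat each as a player, and treat the remaining agents as one more player, who has no private cost data. Let $W$ be the list of packets sent between different players, and let $|W|$ be its total length.

On a link between different players, the endpoint nearer to the union of the sets is at distance exactly $j$ from it. Different values of $j$ therefore involve disjoint links. It suffices to prove $\mathbb E|W|\ge c_0SA/(p\rho^2)$ for each $j$.

*Step 3: one sample.* Index the samples of all active pairs by $t$. Let $\Gamma$ contain the public randomness, the type of every sample (U, V, hidden or exposed), and the values of all rare samples. Let $\Gamma_{-t}$ omit the entries for sample $t$.

Given $\Gamma_{-t}$, the players' private coins and their bits in the other samples are independent across players. The event $W=w$ is an intersection of one consistency condition for each player. Hence, if sample $t$ is set to $x$, the conditional law of $W$ has the product form $\prod_if_i(w,x_i)$. The factor of the additional player is absorbed into $f_1$.

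Still conditioning on $\Gamma_{-t}$, let $R^{\sigma\tau}$ be this law when every $U_i$ receives $\sigma$ and every $V_i$ receives $\tau$. Let $I_t^U$ be $\sum_iI(x_{t,i};W)$ when sample $t$ has type U. Define $I_t^V$ likewise.

Apply Lemma 6 with $R_E$ equal to the type-U law of $W$ conditioned on $x_{t,i}=\sigma$ for $i\in E$. Sum over $\sigma\in\{0,1\}$ and use $2h^2\le\mathrm{KL}$. This gives $\sum_\sigma h^2(R_\emptyset,R^{\sigma0})\le\frac72I_t^U$. By the triangle inequality and symmetry,
$$h^2(R^{00},R^{10})\le7I_t^U,\qquad h^2(R^{00},R^{01})\le7I_t^V.$$
The product form also gives
$$h^2(R^{00},R^{11})=h^2(R^{10},R^{01})\le14(I_t^U+I_t^V).$$
Thus the largest squared distance $\theta_t$ among the four laws is at most $42(I_t^U+I_t^V)$.

Given $\Gamma$, all bits $x_{t,i}$ are independent. Writing $\mathrm{Ent}$ for Shannon entropy, we obtain
$$\frac{1-p}2\sum_t\mathbb E(I_t^U+I_t^V)=\sum_{t,i}I(x_{t,i};W|\Gamma)\le\mathrm{Ent}(W).$$
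Since $p\le1/2$, it follows that
$$\sum_t\mathbb E\theta_t\le168\,\mathrm{Ent}(W).\tag{11}$$

*Step 4: one pair.* Let $\Gamma^z$ be $\Gamma$ without the values $(\sigma,\tau)$ of the hidden samples of $z$. Its law is the same in the base instance and in instance $z$.

Let Bob simulate the players containing the sets $V_i$, and let Alice simulate all other players. Given $\Gamma^z$, they generate $W$ by a private-coin protocol in which Alice holds $\sigma$ and Bob holds $\tau$. By the product form, the law of Alice's output given $(\Gamma^z,\sigma,W)$ is the same in both instances. Data processing and (10) give
$$\frac{\ln2}3\le\frac43\rho^2\big[I(\sigma;W|\tau,\Gamma^z)+I(\tau;W|\sigma,\Gamma^z)\big].\tag{12}$$

Given $(\tau,\Gamma^z)$, the coordinates of $\sigma$ are independent. The first information term is therefore at most the expected sum, over hidden samples $t$ of $z$, of the information in $W$ about $\sigma_t$ given $(\tau_t,\Gamma_{-t})$.

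For a bit with prior $(\beta,1-\beta)$ and conditional output laws $R,R'$, the inequality $\mathrm{KL}\le\chi^2$ bounds the mutual information by
$$\beta(1-\beta)\sum\frac{(R-R')^2}{\beta R+(1-\beta)R'}\le\sum\frac{(R-R')^2}{R+R'}\le4h^2(R,R').$$
Each summand is thus at most $4\theta_t$. The same argument applies to $\tau$. Sample $t$ is hidden with probability $p/2$, independently of $\Gamma_{-t}$. Hence the bracket in (12) is at most $4p\sum_{t\text{ of }z}\mathbb E\theta_t$. Summing over active pairs and using (11) yields
$$(S-1)A\,\frac{\ln2}3\le896\,p\rho^2\,\mathrm{Ent}(W).$$

Placing one flag bit before each packet and one at the end gives a prefix-free encoding of $W$. Therefore $\mathrm{Ent}(W)\le(2\mathbb E|W|+1)\ln2$. When $\varepsilon/\Delta$ is small enough, this gives $\mathbb E|W|\ge c_0SA/(p\rho^2)$. Finally, $\rho\le12\varepsilon/\Delta$. ∎

### B. Upper and Lower Bounds

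It remains to choose instances for which $\Delta^2/p$ is large. One choice uses the following theorem of Rio.

**Proposition 2** ([26]). *If $\xi_1,\dots,\xi_n$ are independent and centered, with total variance $v>0$, then their sum can be coupled with $G\sim\mathcal N(0,v)$ so that*
$$\mathbb E\Big(\sum_i\xi_i-G\Big)^2\le\frac Cv\sum_i\mathbb E\xi_i^4.$$

**Theorem 3 (Communication complexity).** *Let $\mathcal G$ be any connected graph, let $S\ge2$, and let $0<\varepsilon\le1$.*

*(a) For every $y\in(0,1]$,*
$$\mathsf B(y,\varepsilon)=\tilde O\Big(SA\Big[N+\frac{\kappa H(1-y)}{y\,\varepsilon^2}\Big]\Big).$$

*(b) If $y\le1/2$ and $\varepsilon\le c_0\sqrt{\kappa/D}$, then*
$$\mathsf B(y,\varepsilon)\ge c_0\,\frac{\kappa\,SA}{\varepsilon^2}\Big(H+\frac1y\Big).$$

*(c) If $y\le1/2$, $M=\lceil CH\ln(1/y)\rceil\le N/2$ and $\varepsilon\le c_0\sqrt{\kappa_M/D}$, then*
$$\mathsf B(y,\varepsilon)\ge c_0\,\frac{\kappa_M\,SA\,H}{y\,\varepsilon^2}.$$

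*Proof.* (a) Take $\delta=1/3$. Choose $m=\tilde O(SH^3/(y\varepsilon^2))$ so that the second term of (9) is at most $\varepsilon/8$. Let $K\ge4$ be the least power of four for which the first term is at most $\varepsilon/4$. Then $K\le m$. In Step 5, let the root send only the values $\hat Q^*(z,y)$, rounded to the nearest multiple of $\varepsilon$. This replaces $N\sqrt K$ by $N$ in Theorem 1. Since $\kappa\le N$, the bound follows.

(b) First take $M=1$, $p=y$ and the exit kernel. Then $\Pr(X\ge1)\ge1/2$ and $\Pr(X=2)=y(1+r)/4$. By (3), $\varphi(r)=q(5+r)/4$. Lemma 7 with $\Delta=q/4$ gives the bound $c_0\kappa SA/(y\varepsilon^2)$. This proves (b) if $H\le C/y$.

If $H>C/y$, take $M=1$, $p=1/2$ and the loop kernel. Now $X$ has mean $3/4$ and variance $v_r=7/16+r/4$. Apply Proposition 2 to the partial sums of $\sum_t\gamma^t(X_t-3/4)$. Its right side is at most an absolute constant, because the summands are bounded by two. Using (4) and passing to the limit,
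$$\Big|\frac{\varphi(r)}q-\frac{3H}4-a_y\sqrt{\frac{v_r}{1-\gamma^2}}\Big|\le\frac C{\sqrt y},$$
where $a_y=\mathrm{CVaR}_y(\mathcal N(0,1))\ge\sqrt{2/\pi}$. We have $v_{1/2}=9/16$, $v_{-1/2}=5/16$ and $1/(1-\gamma^2)\ge H/2$. If the constant separating the two cases is large enough, we may take $\Delta=c_0q\sqrt H$. Lemma 7 gives the bound $c_0\kappa SAH/\varepsilon^2$.

(c) Take $p=y/(20H)$ and the loop kernel. Write $\sum_t\gamma^t(X_t-1/2)=G+Y$, where $G$ collects the steps of types U and V, and $Y$ collects the rare steps.

Hoeffding's lemma gives $\mathbb Ee^{bG}\le e^{b^2H/(8M)}$ for all real $b$. By (2) and Jensen's inequality, $e^{b\,\mathrm{CVaR}_y(\pm G)}\le\mathbb Ee^{\pm bG}/y$ for $b>0$. Optimizing over $b$ gives
$$\mathrm{CVaR}_y(\pm G)\le\sqrt{H\ln(1/y)/(2M)}\le1/800,\tag{13}$$
provided the constant in $M$ is large enough.

At a rare step, $X_t-1/2$ has mean $1/2$, and its positive part has mean $(5+r)/8$. Therefore
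$$\mathrm{CVaR}_y(Y)\le\mathbb EY_+/y\le(5+r)/160.$$
For a lower bound, let $k=\lfloor20H\rfloor$. Let $E$ be the event that the first rare step occurs at a time $t<k$ and has $X_t>1/2$. Let $E_0$ be the event that there is no rare step before time $k$. Then $\Pr(E)\le y\le\Pr(E_0)$. For some $b\in[0,1]$, the density $\xi=(\mathbf 1_E+b\mathbf 1_{E_0})/y$ is thus admissible in (2). On either event, later steps contribute a nonnegative conditional mean. Hence
$$\mathrm{CVaR}_y(Y)\ge\frac py\cdot\frac{5+r}8\sum_{t<k}\big((1-p)\gamma\big)^t\ge\frac{5+r}{160}\cdot\frac{1-e^{-19}}{1+pH}\ge0.97\,\frac{5+r}{160}.$$
The value of $\mathrm{CVaR}_y(Y)$ at $r=1/2$ therefore exceeds its value at $r=-1/2$ by at least $1/200$. By subadditivity and (13), we may take $\Delta=q/400$. Lemma 7 completes the proof. ∎

### C. Consequences for Standard Networks

Let $y\le1/2$ and $\varepsilon\le c_0/\sqrt N$. All conditions on $\varepsilon$ then hold, and the term $N$ in (a) is dominated. If either $\gamma$ or $y$ is fixed, parts (a) and (b) give, on every connected graph,
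$$\mathsf B(y,\varepsilon)=\tilde\Theta\Big(\frac{\kappa\,SA}{(1-\gamma)\,y\,\varepsilon^2}\Big).\tag{14}$$

By part (c), (14) holds in all parameters jointly whenever $N\ge2M$ and $\kappa/\kappa_M$ is polylogarithmic. This covers every graph with $N\ge2M$ and polylogarithmic diameter. It also covers $2M$ paths of length $\ell$ joined at one end, where $\kappa_M$ and $\kappa$ both have order $\ell$. The leading term of (a) is thus tight in the worst case at every order of magnitude of $\kappa$.

The following values come directly from the definition of $\kappa$.

| Network | Order of $\kappa$ |
|---|---|
| Complete graph or star | $1$ |
| Clique with a pendant path of length $N^{2/3}$ | $1$ |
| Square grid | $\sqrt N$ |
| Path or ring | $N$ |

The second row shows that the diameter alone does not determine the answer. At $y=1$, part (a) is polylogarithmic in $1/\varepsilon$. The polynomial cost in (14) is therefore caused by risk awareness. It persists even when the transition kernel and each agent's marginal cost law are known, since these do not depend on $r$ in the hard instances.

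## VII. Conclusion

Agents with private, correlated costs can agree on value functions that converge to the optimal CVaR value at an explicit rate. The communication required is determined up to logarithms on every connected graph when either the discount factor or the risk level is fixed.

Several questions remain. When both parameters vary on a general graph, our bounds can differ by a factor of $\min\{H,1/y\}$, apart from logarithms. We do not claim that the sampling term of (9) is optimal in $S$. Unlike the update in [1], the algorithm is model-based and uses a tree chosen with knowledge of the graph. Finally, the learned model can be solved to any precision by truncating the horizon and enumerating policies, but we give no efficient method for this local computation.

## References

[1] A. Al Maruf, L. Niu, B. Ramasubramanian, A. Clark, and R. Poovendran, "Risk-aware distributed multi-agent reinforcement learning," arXiv:2304.02005, 2023.

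[2] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, 2002.

[3] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Math. Methods Oper. Res.*, 2011.

[4] K. Wang, N. Kallus, and W. Sun, "Near-minimax-optimal risk-sensitive reinforcement learning with CVaR," *ICML*, 2023.

[5] C. Chávez and Y. Li, "Sample complexity for Markov decision processes and stochastic optimal control with static risk measures," arXiv:2604.04795, 2026.

[6] A. Muni, V. Taboga, E. Derman, P.-L. Bacon, and E. Delage, "Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity," arXiv:2602.03778, 2026.

[7] Y. Chow, A. Tamar, S. Mannor, and M. Pavone, "Risk-sensitive and robust decision-making: a CVaR optimization approach," *NeurIPS*, 2015.

[8] J. L. Hau, E. Delage, M. Ghavamzadeh, and M. Petrik, "On dynamic programming decompositions of static risk measures in Markov decision processes," *NeurIPS*, 2023.

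[9] S. Kar, J. M. F. Moura, and H. V. Poor, "QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Process.*, 2013.

[10] H.-D. Lim and D. Lee, "A finite-time analysis of distributed Q-learning," *Reinforcement Learning Journal*, 2025.

[11] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876, 2026.

[12] S. Salgia and Y. Chi, "The sample-communication complexity trade-off in federated Q-learning," arXiv:2408.16981, 2024.

[13] S. Wang, K. Huang, L. Xu, and K. H. Johansson, "Distributed risk-averse optimization via CVaR," arXiv:2609.04460, 2026.

[14] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[15] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, 1999.

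[16] M. B. Giles and A.-L. Haji-Ali, "Multilevel nested simulation for efficient risk estimation," arXiv:1802.05016, 2018.

[17] M. B. Giles and A.-L. Haji-Ali, "Sub-sampling and other considerations for efficient risk estimation in large portfolios," arXiv:1912.05484, 2019.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019. Equation numbers refer to arXiv:1901.09100.

[20] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, 2017.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[22] D. P. Woodruff and Q. Zhang, "Tight bounds for distributed functional monitoring," *STOC*, 2012.

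[23] A. Chattopadhyay, J. Radhakrishnan, and A. Rudra, "Topology matters in communication," *FOCS*, 2014.

[24] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," *APPROX-RANDOM*, 2009.

[25] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

[26] E. Rio, "Upper bounds for minimal distances in the central limit theorem," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, pp. 802–817, 2009.
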